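\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of drift recovery for unbalanced Borda,\\ with a corrected bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Irurozki, P\'erez, Lobo and Del Ser bound the number of rankings that an exponentially weighted Borda count needs after two adjacent items change places in the mode of a Mallows model. As a high-probability statement, their theorem is false as printed, because of an extra factor $1-\rho$. We prove the corrected bound by one application of Hoeffding's inequality, without splitting the stream at the drift.

Like the original argument, that step concerns the two exchanged items. An elementary second step shows that the same condition yields the whole ranking, with failure probability at most $(n-1)\delta$, and at most $\delta$ when the number $n$ of items is large. Examples show that the first correction is forced and that $n-1$ cannot be replaced by a constant.
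\end{abstract}

\section{INTRODUCTION}

The Borda count aggregates rankings by sorting the items by average rank. When the rankings arrive in a stream and the underlying preferences change, old rankings should count for less. The \textit{unbalanced Borda} algorithm (uBorda) of Irurozki, P\'erez, Lobo and Del Ser~\cite{IPLD} gives weight $\rho^t$ to the ranking of age $t$.

Their main result, Theorem~5 of~\cite{IPLD}, concerns a Mallows stream whose mode exchanged two adjacent items $i,j$ exactly $m$ samples ago.\footnote{All our comments refer to the arXiv version. We have not compared it with the proceedings text.} With $\Delta_{ij}$ the gap between the expected ranks of these items, its condition for recovering the new mode with probability $1-\delta$ is the case $\alpha=2$ of
\begin{equation}\label{eq:cond}
m>\log_\rho\Bigg(\frac12-\frac{(1-\rho)^{\alpha}}{\sqrt{1-\rho^2}}\,
\frac{n\sqrt{0.5\log\delta^{-1}}}{\Delta_{ij}}\Bigg).
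\end{equation}
Throughout, \eqref{eq:cond} includes the requirement that the argument of the logarithm be positive.

\paragraph{Motivation}
The proof in~\cite{IPLD} puts confidence intervals around four sums, one for each of $i,j$ on each side of the drift, and then recombines them. The radii are computed for scores multiplied by $1-\rho$ but are applied to the raw scores, which is the origin of $\alpha=2$. The recombination uses an additive identity for the radii that does not hold, and the other $n-2$ items are never examined.

The four intervals are unnecessary. Hoeffding's inequality does not require identically distributed terms, so the difference of two scores can be treated as one sum over the entire stream. The drift then enters only through the mean.

\paragraph{Contributions}
We do not prove the printed high-probability claim, since it is false. We prove the following.
\begin{itemize}
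\item Under \eqref{eq:cond} with $\alpha=1$ and all other constants unchanged, uBorda orders $i$ and $j$ correctly with probability at least $1-\delta$ (Theorem~\ref{thm:pair}). This is the event analyzed in~\cite{IPLD}. The proof is one computation of a mean and one inequality.
\item Under the same condition, uBorda returns the whole new mode with probability at least $1-(n-1)\delta$. The probability is at least $1-\delta$ once $n$ is large in terms of $\delta$ and the concentration parameter (Theorem~\ref{thm:all}). This step has no counterpart in the original proof.
\item The printed condition is neither sufficient nor necessary, no exponent $\alpha>1$ is sufficient, and the factor $n-1$ cannot be replaced by an absolute constant (Proposition~\ref{prop:false}).
\end{itemize}
The printed statement also contains the words ``in expectation''. Read only as a claim about expected scores, it is true and follows from Theorem~\ref{thm:mean}.

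\paragraph{Related work}
The algorithm, the drift model and the threshold $\log_\rho(1/2)$ for expected scores come from~\cite{IPLD}. We know of no other proof of its main theorem. The exchange argument that orders the expected ranks is that of Fligner and Verducci~\cite{FV}. Applying Hoeffding's inequality to score differences, followed by a union bound, is the method of Caragiannis, Procaccia and Shah~\cite{CPS} for stationary samples, and we carry it over to weighted, drifting ones. Also for stationary samples, Collas and Irurozki~\cite{CI} treat top-$k$ rankings, and Sima, Rana and Milenkovic~\cite{SRM} show that $O(\log(n/\delta))$ rankings suffice for Borda at fixed concentration. Section~\ref{sec:all} uses a Bernstein-type exponential moment bound and the standard restriction and reversal properties of the Mallows model (see, e.g.,~\cite{BP,LM}), all of which we prove in the form needed.

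Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:main} proves the guarantees, Section~\ref{sec:false} gives the counterexamples, and Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES AND NOTATION}\label{sec:prelim}

Let $n\ge2$, $\theta>0$ and $\rho,\delta\in(0,1)$. A ranking is a permutation $\sigma$ of $[n]=\{1,\dots,n\}$, where $\sigma(x)$ is the rank of item $x$. The Kendall distance $d(\sigma,\pi)$ is the number of pairs that $\sigma$ and $\pi$ order differently. The Mallows model $MM(\pi,\theta)$ gives $\sigma$ probability proportional to $e^{-\theta d(\sigma,\pi)}$~\cite{Mallows}. From now on $\sigma$, without a subscript, has law $MM(\mathrm{id},\theta)$, and
\[
h=\frac{e^\theta-1}{e^\theta+1},\qquad g_k=\E[\sigma(k+1)-\sigma(k)]\quad(1\le k<n).
\]

We use the following \textit{exchange rule}. If items $x<y$ are ranked in the wrong order, exchanging their ranks multiplies the probability of the ranking by at least $e^\theta$, and by exactly $e^\theta$ if $y=x+1$. Indeed, the exchange removes the inversion $(x,y)$. The number of inversions that a third item $z$ forms with $x$ and $y$ does not increase if $x<z<y$, and is unchanged otherwise. Hence $X=\sigma(y)-\sigma(x)$ satisfies
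\begin{equation}\label{eq:bias}
\E\big[\operatorname{sign}X \,\big|\, |X|\big]\ge h,\quad\text{with equality if } y=x+1.
\end{equation}
In particular, $g_k=h\,\E|\sigma(k+1)-\sigma(k)|>0$.

The only outside result in Section~\ref{sec:main} is Hoeffding's inequality~\cite{Hoeffding}. If $Y=\sum_tY_t$ has independent terms with $|Y_t|\le c_t$ and $\sum_tc_t<\infty$, then
\begin{equation}\label{eq:hoeffding}
P(Y\le \E Y-a)\le\exp\Big(-\frac{a^2}{2\sum_tc_t^2}\Big)\qquad(a>0).
\end{equation}
For an infinite series, apply the finite version to the partial sums, which converge uniformly, with any $a'\in(0,a)$, and let $a'\uparrow a$.

\subsection{A stream with one drift}

Let $\pi(j)=\pi(i)+1$ and let $\tau$ be the transposition of $i$ and $j$. The stream consists of independent rankings $\sigma_t$ for $0\le t<T$, where $m\le T\le\infty$. Their law is $MM(\pi\tau,\theta)$ for $t<m$ and $MM(\pi,\theta)$ for $t\ge m$. The gap $\Delta=\Delta_{ij}$ is the expected rank of $j$ minus that of $i$ under $MM(\pi,\theta)$. The uBorda algorithm sorts the items by increasing score $B(x)=\sum_t\rho^t\sigma_t(x)$, breaking ties arbitrarily.

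Rename the items so that the current mode $\pi_0=\pi\tau$ is the identity. Then $i=j+1$. Moreover, $\sigma_t$ is distributed as $\sigma$ for $t<m$ and as $\sigma\tau$ for $t\ge m$, so $\Delta=g_j$.

\section{RECOVERY FROM A DRIFT}\label{sec:main}

We work with the differences of consecutive scores,
\[
D_k=B(k+1)-B(k)=\sum_t\rho^tX_t^k,\qquad X_t^k=\sigma_t(k+1)-\sigma_t(k).
\]
The exchanged pair is ordered correctly if $D_j>0$, and uBorda returns $\pi_0$ if every $D_k$ is positive. Put
\[
\gamma=1-2\rho^m,\qquad K=\frac{1+\rho}{1-\rho},\qquad L=\log\delta^{-1}.
\]
Summing geometric series gives, with equalities when $T=\infty$,
\begin{equation}\label{eq:sums}
\sum_{t<m}\rho^t-\sum_{t\ge m}\rho^t\ge\frac{\gamma}{1-\rho},
\qquad \sum_t\rho^{2t}\le\frac1{1-\rho^2}.
\end{equation}
Since $(1-\rho)/\sqrt{1-\rho^2}=K^{-1/2}$, condition \eqref{eq:cond} with $\alpha=1$ says exactly that
\begin{equation}\label{eq:cond2}
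\gamma>0\quad\text{and}\quad \Delta^2\gamma^2K>2n^2L.
\end{equation}

\subsection{Recovery on average}

\begin{thm}\label{thm:mean}
For every $k$ we have $\E D_k\ge g_k\gamma/(1-\rho)$. In particular, the expected scores are ordered as in $\pi_0$ whenever $m>\log_\rho(1/2)$, and hence under \eqref{eq:cond} for any $\alpha$.
\end{thm}

\begin{proof}
For $t<m$, the mean of $X_t^k$ is $g_k$. For $t\ge m$, it is $\E[\sigma(\tau(k+1))-\sigma(\tau(k))]$. This equals $-g_k$ if $k=j$. If $k\ne j$ it is at least $g_k$, because then $\tau(k)\le k<k+1\le\tau(k+1)$. Now apply \eqref{eq:sums}.
\end{proof}

\subsection{Recovering the exchanged pair with high probability}

\begin{thm}\label{thm:pair}
If \eqref{eq:cond} holds with $\alpha=1$, then uBorda orders $i$ and $j$ as in $\pi_0$ except with probability at most $\delta^{n^2/(n-1)^2}\le\delta$.
\end{thm}

\begin{proof}
The terms of $D_j$ are independent and bounded in absolute value by $(n-1)\rho^t$, and $\E D_j\ge\Delta\gamma/(1-\rho)$. So \eqref{eq:hoeffding}, \eqref{eq:sums} and \eqref{eq:cond2} give
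\[
P(D_j\le0)\le\exp\Big(-\frac{\Delta^2\gamma^2K}{2(n-1)^2}\Big)\le\delta^{n^2/(n-1)^2}.\qedhere
\]
\end{proof}

This replaces the whole argument of~\cite{IPLD}, including its lemmas. The same line applies to every $D_k$, with $g_k$ in place of $\Delta$. Thus, if $\Delta_{ij}$ is replaced by $\min_kg_k$ in the hypothesis, a union bound already gives all of $\pi_0$ with probability at least $1-(n-1)\delta$.

\subsection{Recovering all of $\pi_0$ under the same condition}\label{sec:all}

The theorem of~\cite{IPLD} involves only $\Delta_{ij}$, which need not be the smallest gap. To lose nothing in this respect, we first compare the gaps.

\begin{lem}\label{lem:gaps}
For all $k,l$ we have $g_l\le 2g_k$ and $g_l\le nh/2$.
\end{lem}

\begin{proof}
The relative order of an interval of items is again Mallows with parameter $\theta$, since permuting these items among their ranks does not change the number of inversions involving other items. Also, reversing both the item names and the ranks preserves the law of $\sigma$. Hence, for $v\ge1$, the probability that item $k+1+v$ is ranked between $k$ and $k+1$ is a number $b_v$ that depends on neither $k$ nor $n$, and item $k-v$ has the same probability. Now $|\sigma(k+1)-\sigma(k)|$ is one more than the number of items ranked between the two. Setting $b_0=1/2$, we obtain
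\[
g_k=h\,(s_k+s_{n-k}),\qquad s_k=b_0+\dots+b_{k-1}.
\]
It suffices to show that $b_v$ is nonincreasing, for then $s_n\le s_k+s_{n-k}\le\min(2s_n,n/2)$ for every $k$.

Listing the rankings of three items gives $b_1=1/(e^\theta+1+e^{-\theta})<b_0$. For $v\ge1$, take $v+3$ items, mark $1,2$ with the letter $A$ and $v+2,v+3$ with the letter $C$, and read the four letters in rank order. Exactly one $C$ lies between the two $A$'s only in $ACAC$, where it is the earlier $C$, and in $CACA$, where it is the later one. Given the word, the earlier $C$ is item $v+2$ with probability $(1+h)/2$, by the exchange rule. Therefore
\[
b_v-b_{v+1}=h\,\big(P(ACAC)-P(CACA)\big).
\]
Exchanging the first two marked items, and then the last two, maps the rankings with word $CACA$ injectively to rankings with word $ACAC$. Each exchange raises the probability, so $b_v\ge b_{v+1}$.
\end{proof}

\begin{thm}\label{thm:all}
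If \eqref{eq:cond} holds with $\alpha=1$, then uBorda returns $\pi_0$ except with probability at most
\begin{equation}\label{eq:all}
\delta^{n^2/(n-1)^2}+(n-2)\,\delta^{nh/(2\Delta)}\le(n-1)\delta.
\end{equation}
The left side is at most $\delta$ for all $n$ above a threshold that depends only on $\theta$ and $\delta$.
\end{thm}

\begin{proof}
Fix $k\ne j$ and write $X=X_t^k$. As in the proof of Theorem~\ref{thm:mean}, $X$ is distributed as $\sigma(y)-\sigma(x)$ for some $x\le k<y$. So $\E X\ge g_k$, and $\beta=\E[\operatorname{sign}X\mid |X|]\ge h$ by \eqref{eq:bias}. Let $0\le u\le2h/n$ and $z=u|X|$, so that $\tanh(z/2)\le nu/2\le\beta\cdot nu/(2h)\le\beta$. Since $\sinh z\ge z$,
\begin{align*}
\E\big[e^{-uX}\,\big|\,|X|\big]&=\cosh z-\beta\sinh z\\
&=1-\big(\beta-\tanh(z/2)\big)\sinh z\le1-\beta z\Big(1-\frac{nu}{2h}\Big).
\end{align*}
As $\E[\beta z]=u\,\E X\ge ug_k$, it follows that $\E e^{-uX}\le\exp\big(-g_k(u-nu^2/(2h))\big)$.

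Take $u=\lambda\rho^t$ with $\lambda=h\gamma(1+\rho)/n\le 2h/n$, and multiply over $t$ (using bounded convergence if $T=\infty$). By \eqref{eq:sums},
\begin{align*}
P(D_k\le0)\le\E e^{-\lambda D_k}
&\le\exp\Big(-g_k\Big(\frac{\lambda\gamma}{1-\rho}-\frac{n\lambda^2}{2h(1-\rho^2)}\Big)\Big)\\
&=\exp\Big(-\frac{g_kh\gamma^2K}{2n}\Big)\le\delta^{nh/(2\Delta)}\le\delta.
\end{align*}
The last two steps use \eqref{eq:cond2} and the inequalities $g_k\ge\Delta/2$ and $\Delta\le nh/2$ of Lemma~\ref{lem:gaps}. Theorem~\ref{thm:pair} and a union bound give \eqref{eq:all}.

Finally, $\sum_kg_k=\E[\sigma(n)-\sigma(1)]\le n-1$, so some $g_k\le1$ and thus $\Delta\le2$. The left side of \eqref{eq:all} is then at most $\delta^{1+2/n}+n\delta^{nh/4}$. This is below $\delta$ for large $n$, because $\delta-\delta^{1+2/n}$ has order $1/n$ while the second term decays exponentially.
\end{proof}

\section{WHY THE STATEMENT MUST CHANGE}\label{sec:false}

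The printed theorem can be read as giving a sufficient or a necessary number of samples. Parts (a) and (b) below refute the two readings, even for the exchanged pair alone. Part (c) shows that, for the whole ranking, correcting the exponent is not enough.

\begin{prop}\label{prop:false}
Let $T=\infty$.
\begin{itemize}
\item[(a)] Fix $n,\theta,\delta$ and $\alpha>1$, and let $m$ be the least integer satisfying \eqref{eq:cond}. Then $P(D_j\ge0)\to1/2$ as $\rho\to1$. So for $\delta<1/2$ the condition is not sufficient.
\item[(b)] Condition \eqref{eq:cond} with $\alpha=2$ is not necessary for returning $\pi_0$ with probability at least $1-\delta$.
\item[(c)] For every $\delta$, there are $n,\theta,\rho,m$ satisfying \eqref{eq:cond} with $\alpha=1$ for which the probability of returning $\pi_0$ is arbitrarily small.
\end{itemize}
\end{prop}

\begin{proof}
We use the Lindeberg central limit theorem in the following form. Sums of independent centered vectors of fixed dimension converge in law to $N(0,\Sigma)$ if their covariances tend to $\Sigma$ and a uniform bound on the terms tends to zero.

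(a) Put $\varepsilon=1-\rho$. The argument of the logarithm in \eqref{eq:cond} is $a=1/2-O(\varepsilon^{\alpha-1/2})$, and $\rho a\le\rho^m<a$. Hence $0<\gamma\le1-2\rho a=o(\sqrt\varepsilon)$. The variable $\sqrt{1-\rho^2}\,D_j$ therefore has mean $\Delta\gamma\sqrt K\to0$. Its variance is the positive constant $\operatorname{Var}(\sigma(j+1)-\sigma(j))$, and its terms are $O(\sqrt\varepsilon)$. So it converges to a centered, nondegenerate normal law.

(b) Take $n=2$, $\rho=1/2$, $e^\theta=19$ and $\delta=1/3$, so that $\Delta=0.9$. The argument of the logarithm is $0.024\ldots$, and the condition requires $m\ge6$. But $X_t^1=\pm1$ and $|\sum_{t\ge1}2^{-t}X_t^1|<1$ almost surely, so uBorda returns $\sigma_0$. For every $m\ge1$, this equals $\pi_0$ with probability $0.95$.

(c) Fix $n$ and $j$, and let $\theta\to0$, so that $\Delta\to0$. Choose $\rho$ with $\Delta\sqrt K=4n\sqrt{L/2}$. Then $\rho\to1$, and any $m>\log_\rho(1/4)$ satisfies the condition.

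Both laws in the stream tend to the uniform law. Under that law, the rank differences of the disjoint pairs $(k,k+1)$, $k$ odd, have variance $V=n(n+1)/6$. They are uncorrelated, because exchanging one pair changes the sign of its difference only. Hence the variables $\sqrt{(1-\rho^2)/V}\,(D_k-\E D_k)$, $k$ odd, converge jointly to independent standard normals.

Each $\E X_t^k$ is negative or a sum of at most two gaps, so it is at most $4\Delta$ by Lemma~\ref{lem:gaps}. Thus
\[
\sqrt{(1-\rho^2)/V}\;\E D_k\le4\Delta\sqrt{K/V}\le16\sqrt{3L}.
\]
Returning $\pi_0$ requires $D_k\ge0$ for all odd $k$. The limit superior of its probability is therefore at most $\Phi(16\sqrt{3L})^{\lfloor n/2\rfloor}$, where $\Phi$ is the standard normal distribution function. This tends to zero as $n$ grows.
\end{proof}

\section{CONCLUSIONS}\label{sec:concl}

With $(1-\rho)^2$ replaced by $1-\rho$, the bound of~\cite{IPLD} for the exchanged pair follows from the mean of one score difference and one use of Hoeffding's inequality. The same condition controls every other consecutive pair, and so the whole ranking. The corrected exponent is best possible. For the whole ranking, some dependence on $n$ in the failure probability is unavoidable, although we do not claim that the factor $n-1$ is sharp.

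\begin{thebibliography}{9}

\bibitem{BP} N.~Bhatnagar and R.~Peled. Lengths of monotone subsequences in a Mallows permutation. \emph{Probability Theory and Related Fields}, 161, 2015. arXiv:1306.3674.

\bibitem{CPS} I.~Caragiannis, A.~D. Procaccia and N.~Shah. When do noisy votes reveal the truth? \emph{ACM Transactions on Economics and Computation}, 4(3), 2016.

\bibitem{CI} F.~Collas and E.~Irurozki. Concentric mixtures of Mallows models for top-$k$ rankings: sampling and identifiability. arXiv:2010.14260, 2020.

\bibitem{FV} M.~A. Fligner and J.~S. Verducci. Multistage ranking models. \emph{Journal of the American Statistical Association}, 83:892--901, 1988.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{IPLD} E.~Irurozki, A.~P\'erez, J.~L. Lobo and J.~Del Ser. Rank aggregation for non-stationary data streams. arXiv:1910.08795. Proceedings version in \emph{ECML PKDD 2021}, pages 297--313.

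\bibitem{LM} A.~Liu and A.~Moitra. Robust voting rules from algorithmic robust statistics. arXiv:2112.06380, 2021.

\bibitem{Mallows} C.~L. Mallows. Non-null ranking models. I. \emph{Biometrika}, 44:114--130, 1957.

\bibitem{SRM} J.~Sima, V.~Rana and O.~Milenkovic. Federated aggregation of Mallows rankings: a comparative analysis of Borda and Lehmer coding. arXiv:2409.00848, 2024.

\end{thebibliography}

\end{document}
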